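\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\cF{\mathcal F}
\def\cE{\mathcal E}
\def\cA{\mathcal A}
\def\cX{\mathcal X}
\def\wh{\widehat}

\title{\bf Positive and Unlabeled Data with Interacting Features:\\ Sharp Identifiability for Additive or Pairwise Log Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double exponential tilting model (DETM) identifies the class proportion and the Bayes classifier from positive and unlabeled (PU) data, up to label switching, even when labeled and unlabeled positives have different distributions. It requires two log density ratios to be linear. We replace both by unspecified continuous functions on a box, in which any given family of feature sets may interact. When the true log odds is additive, bounded and continuously differentiable, the model is identifiable \emph{if and only if no two of these sets cover the features on which the log odds depends}. Thus all interactions involving fewer than half of those features can be allowed, and one half is sharp. For continuously differentiable models with all pairwise interactions, we also remove additivity: nine active features and a nondegenerate decision boundary suffice, and eight features do not. Under the covering condition, smoothness of the density ratios and bounds on the baseline density, we obtain a root-$N$ asymptotically normal estimator of the class proportion and a convergence rate for the classifier.
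\end{abstract}

\section{Introduction}

\subsection{Positive and Unlabeled Data}

Let $Y\in\{0,1\}$ be a class label and $\mathbf X\in\mathbb R^p$ a feature vector. With PU data we see the features of some known positives, together with the features of a second group whose labels are hidden. Examples are control groups that contain undiagnosed patients (Lancaster and Imbens, 1996) and species records paired with background locations (Ward et al., 2009). The positives that receive a label are often the conspicuous ones, and conspicuousness may depend on combinations of features.

\subsection{Notation and Motivations}

We follow the notation of Liu et al.\ (2025). The source sample $\x_1,\dots,\x_n$ has law $P_s$ with density $p_s(\x|y=1)$. The independent target sample $\x_{n+1},\dots,\x_N$, where $N=n+m$, has law $P_t$ with density
\[
p_t(\x)=\pi p_t(\x|y=1)+(1-\pi)p_t(\x|y=0),\qquad 0<\pi<1.
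\]
The common distributions (CD) setting assumes $p_t(\x|y=1)=p_s(\x|y=1)$. We work in the different distributions (DD) setting, which drops this assumption. Write
\[
\Lambda_1(\x)=\frac{p_t(\x|y=1)}{p_s(\x|y=1)},\qquad
\Lambda_2(\x)=\frac{p_t(\x|y=0)}{p_s(\x|y=1)}.
\]
Theorem 1 of Liu et al.\ (2025) identifies $(\pi,\Lambda_1,\Lambda_2)$ up to label switching when $\log\Lambda_1$ and $\log\Lambda_2$ are distinct linear functions. With unrestricted ratios, $\pi$ is not identified. We ask where between these extremes identifiability is lost.

\subsection{Related Work and Challenges}

The closest nonparametric results assume CD, so that only one ratio is unknown. Sang et al.\ (2026) identify an additive log ratio with two nonconstant components. Li et al.\ (2027) extend this to additivity over two or more disjoint blocks, and show by example that a single interaction across blocks can destroy identifiability. Neither paper treats DD data or determines which overlapping interactions are harmless.

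If both log ratios are additive, then $dP_t/dP_s$ is a sum of two products of univariate functions. Such sums are unique with three informative coordinates and not with two (Kruskal, 1977; Hall and Zhou, 2003; Allman et al., 2009). Anandkumar et al.\ (2012) extend this approach to sparse graphical models by conditioning on separators. These arguments need three groups of variables that do not interact. No such groups exist once every pair of features may interact.

Our proofs use valuations to remove a term from a vanishing sum. This device is familiar from unit equations (Brownawell and Masser, 1986), and reduction modulo a factor plays a similar role in rank bounds for polynomial identities (Saxena and Seshadhri, 2013). Our functions are not polynomials and have no zeros. We therefore apply valuations to their \emph{values} on a finite grid, and use Ramsey's theorem to remove the same term throughout a subgrid. Lowering an interaction order by fixing a few coordinates is an idea from decision tree complexity, due to Nisan and Smolensky (see Buhrman and de Wolf, 2002).

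\subsection{Our Contributions and Overview}

\begin{itemize}
\item For every interaction structure, we give a necessary and sufficient condition for identifiability when the true log odds is additive, bounded and $C^1$. Competing models need only be continuous, and their log odds need not be additive.
\item For $C^1$ pairwise models with a nondegenerate decision boundary, we show that nine is the smallest number of active features that guarantees identifiability.
\item Under our first condition and the regularity conditions of Section 4, we construct root-$N$ confidence intervals for $\pi$ and bound the error of the estimated posterior. The baseline density need not be smooth.
\end{itemize}
Section 2 presents the model and its identifiability. Section 3 defines the estimators, Section 4 gives their properties, and Section 5 concludes. The remaining proofs are in the supplementary materials at the end.

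\section{Model}

\subsection{Density Ratios with Interactions}

A \emph{box} is a product of open intervals, possibly unbounded. We assume that $P_s$ is concentrated on a box $\cX$ and gives positive mass to each of its nonempty open subsets.

An \emph{interaction structure} is a family $\cF$ of subsets of $\{1,\dots,p\}$ that contains all singletons and is closed under taking subsets. Let $\cA_\cF$ consist of the functions $\sum_{F\in\cF}f_F(\x_F)$ with continuous $f_F$. Our model is
\begin{equation}\label{model}
\log\Lambda_1,\ \log\Lambda_2\in\cA_\cF,\qquad \int\Lambda_1\,dP_s=\int\Lambda_2\,dP_s=1 .
\end{equation}
It contains the linear DETM for every $\cF$. Put
\[
u=\log(\pi\Lambda_1),\qquad v=\log\{(1-\pi)\Lambda_2\},\qquad w=u-v.
\]
Then $w$ is the log odds of $Y=1$ in the target domain, and $\pi=\int e^u\,dP_s$.

The data determine $P_s$ and the continuous function $dP_t/dP_s=e^u+e^v$. We call the model \emph{identifiable} at $(u,v)$ if the only solutions $u^*,v^*\in\cA_\cF$ of
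\begin{equation}\label{equiv}
e^{u^*}+e^{v^*}=e^u+e^v\quad\text{on }\cX
\end{equation}
are $(u,v)$ and $(v,u)$. The convention $\pi<1/2$ then fixes the labels.

\subsection{Identifiability Problem}

We say that $\cF$ \emph{splits} a set $S$ if $S\subseteq F_1\cup F_2$ for some $F_1,F_2\in\cF$.

Suppose that $w=w_0+\sum_{j\in S}w_j(x_j)$ is bounded and that $\cF$ splits $S$. Then $e^w=ab$, where $a=a(\x_{F_1})$ and $b=b(\x_{F_2})$ are positive and bounded away from zero. For small $\epsilon>0$, define
\begin{equation}\label{rotate}
e^{u^*}=e^v\,\frac{(a-\epsilon)(b-\epsilon)}{1+\epsilon^2},\qquad
e^{v^*}=e^v\,\frac{(1+\epsilon a)(1+\epsilon b)}{1+\epsilon^2}.
\end{equation}
Both $u^*$ and $v^*$ belong to $\cA_\cF$, and expanding the products gives (\ref{equiv}). Since $u^*<u$, the proportion $\pi^*=\int e^{u^*}dP_s$ is below $\pi$. It is continuous in $\epsilon$ and tends to $\pi$ as $\epsilon\to0$. Hence an interval of proportions fits the data exactly. This is the bivariate ambiguity of Hall and Zhou (2003), applied to two groups of features.

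\subsection{Sharp Identifiability Conditions}

Our main theorem shows that, for an additive log odds, splitting is the only obstruction.

\begin{theorem}[Identifiability]\label{main}
Let $\cF$ be any interaction structure and assume (\ref{model}).
\begin{itemize}
\item[(a)] Let $S$ be a set that $\cF$ does not split. Suppose that, for each fixed value of the features outside $S$, we have $w=\sum_{j\in S}w_j(x_j)$ with nonconstant $C^1$ functions $w_j$, which may depend on that value. Then the model is identifiable at $(u,v)$.
\item[(b)] Suppose that $w$ is additive, bounded and $C^1$, and let $S$ be the set of features on which it depends. The model is identifiable at $(u,v)$ if and only if $\cF$ does not split $S$. If $\cF$ splits $S$, then $\pi$ is not identified even up to label switching.
\end{itemize}
\end{theorem}

\begin{remark}\rm
The condition in (b) takes a simple form in common models.
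\begin{itemize}
\item If any $d$ features may interact, it is $|S|\ge 2d+1$.
\item If $\cF$ consists of the cliques of a graph, it says that the missing edges within $S$ contain an odd cycle. Three-way uniqueness arguments correspond to a cycle of length three.
\item If $\cF$ is generated by disjoint blocks, it says that $S$ meets three blocks. Under CD, two blocks suffice (Li et al., 2027).
\end{itemize}
\end{remark}

\begin{remark}\rm
Suppose the truth is a linear DETM whose two slope vectors differ in $p_0\ge3$ entries. Liu et al.\ (2025) show that no other linear DETM fits the data. By Theorem \ref{main}, neither does any other continuous model whose interactions each involve fewer than $p_0/2$ features. On a bounded box this fails as soon as interactions of order $\lceil p_0/2\rceil$ are admitted.
\end{remark}

Theorem \ref{main} leaves the labeling bias $\Lambda_1$ free within the model, but it asks that the true log odds be additive in $\x_S$. For pairwise models we can remove this requirement and find the exact cost: five features become nine.

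\begin{theorem}[Arbitrary pairwise log odds]\label{pair}
Let $\cF$ consist of all sets with at most two elements, and restrict (\ref{model}) and (\ref{equiv}) to $C^1$ functions.
\begin{itemize}
\item[(a)] Suppose that $\nabla w$ has at least nine nonzero entries on a dense subset of $\cX$, and that $\nabla w\neq0$ wherever $w=0$. Then the model is identifiable at $(u,v)$.
\item[(b)] There is a model in which $\nabla w$ has eight nonzero entries everywhere and $\pi$ is not identified, even under the convention $\pi<1/2$.
\end{itemize}
\end{theorem}

\section{Parameter Estimation}

\subsection{Empirical Likelihood Method}

In Sections 3 and 4, $\cX=(0,1)^p$, the structure $\cF$ is fixed, and $d=\max_{F\in\cF}|F|$. The fraction $c=m/N\in(0,1)$ is constant. Let $T_i=1$ for target observations and $T_i=0$ otherwise. For $\theta=(u,v)$, put
\[
r_\theta=e^u+e^v,\qquad \phi_\theta=\frac{e^u}{r_\theta},\qquad \eta_\theta=\frac{cr_\theta}{1-c+cr_\theta}.
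\]
Inserting the weights $p_i=\{n+mr_\theta(\x_i)\}^{-1}$ of Liu et al.\ (2025) into the log empirical likelihood gives, up to a constant,
\[
\ell_N(\theta)=\sum_{i=1}^N\big[T_i\log\eta_\theta(\x_i)+(1-T_i)\log\{1-\eta_\theta(\x_i)\}\big].
\]
Let $\Theta$ contain all pairs of functions in $\cA_\cF$ whose H\"older norms of order $s$ on $[0,1]^p$ are at most a constant $B_0$. No normalization is imposed. Let $\wh\theta$ maximize $\ell_N$ over $\Theta$, labeled so that the target-sample average of $\phi_{\wh\theta}$ is at most $1/2$.

\subsection{One-Step Estimation of the Mixture Proportion}

We correct this average by cross-fitting an estimated Riesz representer, as in Chernozhukov et al.\ (2022). For a pair of functions $h=(h_1,h_2)$, let
\[
A_\theta h=\phi_\theta h_1+(1-\phi_\theta)h_2,\qquad
\Psi(\theta,h)=T\phi_\theta/c+(T-\eta_\theta)A_\theta h .
\]
Divide each axis into $q=\lceil N^{1/(2d)}\rceil$ equal intervals. Let $V$ be the space of pairs of functions $\sum_{F\in\cF}f_F(\x_F)$, where each $f_F$ is piecewise polynomial on this partition, of degree at most $\lceil s\rceil$ in each variable.

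Split each sample in half, taking $n$ and $m$ even for simplicity. On one half of the data, compute $\wh\theta$ and let $\wh h$ minimize over $V$ the sample average of
\begin{equation}\label{riesz}
\tfrac12\,\eta_{\wh\theta}(1-\eta_{\wh\theta})(A_{\wh\theta}h)^2-(T/c)\,\phi_{\wh\theta}(1-\phi_{\wh\theta})(h_1-h_2).
\end{equation}
Set $\wh h=0$ if there is no unique minimizer. Evaluate $\Psi(\wh\theta,\wh h)$ at each observation of the other half, and then exchange the halves.

Let $\wh\pi$ be the mean of the $N$ resulting values. Let $\wh\sigma^2$ be the weighted mean of their sample variances in the source and the target, with weights $1-c$ and $c$.

\section{Theoretical Results}

A superscript $o$ marks true values. We use three conditions.
\begin{itemize}
\item[(C1)] The density of $P_s$ on $(0,1)^p$ is bounded away from zero and infinity.
\item[(C2)] $\theta^o\in\Theta$, $s>d$ and $\pi^o<1/2$.
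\item[(C3)] The assumption of Theorem \ref{main}(a) holds for every value of the features outside $S$ in the closed cube.
\end{itemize}

\subsection{Statistical Inference}

\begin{theorem}\label{normal}
Under (C1)--(C3), $\wh\sigma^2$ converges in probability to some $\sigma^2\in(0,\infty)$, and
\[
\sqrt N(\wh\pi-\pi^o)\xrightarrow{d}N(0,\sigma^2).
\]
\end{theorem}

Thus $\wh\pi\pm1.96\,\wh\sigma/\sqrt N$ has asymptotic coverage 95\%. Consider an additive log odds under (C1) and (C2). Either $\cF$ splits its active features and $\pi$ is not identified in (\ref{model}), or $\pi$ is estimated at the same rate as in the linear DETM.

\subsection{Approximation of the Bayes Classifier}

\begin{theorem}\label{rate}
Under (C1)--(C3),
\[
\|\wh\theta-\theta^o\|_2+\int|\phi_{\wh\theta}-\phi_{\theta^o}|\,dP_t=O_p\big(N^{-s/(2s+d)}\big).
\]
\end{theorem}

This is the usual rate for a $d$-variate function of smoothness $s$ with fully labeled data (Stone, 1994). The excess risk of the rule that predicts $Y=1$ when $\phi_{\wh\theta}>1/2$ is at most twice the integral above.

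\section{Concluding Remarks}

The identifiability of the DETM does not depend on linearity. For a bounded $C^1$ additive log odds, it depends only on whether two permitted interactions cover the active features.

Several questions remain open. We do not know the exact analogue of the number nine for interactions of order three or more. We prove root-$N$ inference under (C3), but not under the assumptions of Theorem \ref{pair} alone. Our proofs use continuous features. Finally, $\wh\theta$ is a global maximizer of a nonconcave criterion, and we have not studied its computation or its finite-sample performance.

\section*{Supplementary Materials}

\subsection*{S1\quad A Reduction Lemma}

A \emph{grid} is a finite product set. It has \emph{side} $M$ if it has $M$ values in each coordinate. A \emph{cube} $Q$ with nonempty direction set $U$ is a grid with two values in each coordinate of $U$ and one value in every other coordinate. A \emph{square} is a cube with two directions.

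Let $\Delta_Qf$ be the alternating sum of $f$ over the vertices of $Q$. Let $[g]_Q$ be the corresponding alternating product of $g$, which we call a \emph{contrast}. A continuous function $f$ on a box lies in $\cA_\cF$ if and only if $\Delta_Qf=0$ whenever the direction set of $Q$ is outside $\cF$. For the ``if'' part, expand $f$ as the sum of its mixed differences from a fixed point.

We use two classical facts.
\begin{itemize}
\item If $k\subset K$ are fields and $z\in K$ is transcendental over $k$, there is a valuation $\nu$ on $K$ that is zero on $k\setminus\{0\}$ and has $\nu(z)>0$. Its residue field contains $k$. This follows from Chevalley's extension theorem (Engler and Prestel, 2005, Section 3.1).
\item Fix the number of coordinates, a number of colors and $M'$. Every coloring of a grid of sufficiently large side has a monochromatic subgrid of side $M'$. This is the product Ramsey theorem (Graham et al., 1990).
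\end{itemize}

\begin{lemma}\label{reduce}
Fix the number of coordinates and integers $l$ and $M'$. Let a grid $G$ contain a subgrid $G'$ of sufficiently large side. Let $k\subset K$ be fields, and let $g_1,\dots,g_l:G\to K\setminus\{0\}$ sum to zero. Let $\cE$ be a family of coordinate sets containing $\emptyset$. Suppose that $\rho=g_1/g_2$ takes a value transcendental over $k$, and that $[\rho]_Q\in k$ for every cube $Q\subset G$ with direction set outside $\cE$. Then there exist
\begin{itemize}
\item a set $R\in\cE$ and a grid $G''\subset G$ with one value in each coordinate of $R$ and $M'$ values, taken from $G'$, in every other coordinate;
\item a set $I\subset\{1,\dots,l\}$ with $|I|\ge2$ that does not contain both $1$ and $2$;
\item a field $K'\supset k$ and functions $g_i':G''\to K'\setminus\{0\}$, $i\in I$, that sum to zero,
\end{itemize}
such that $[g_i'/g_j']_Q=[g_i/g_j]_Q$ whenever $i,j\in I$, $Q\subset G''$ and the right side lies in $k$. In particular, if $|I|=2$, every such contrast equals $1$.
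\end{lemma}

\begin{proof}
Choose $\x^0\in G$ and a valuation $\nu$, trivial on $k$, with $\nu(\rho(\x^0))>0$. For $\y\in G'$, choose an inclusion-minimal set $R$ such that
\[
\nu\big(\rho(\x^0_R,\y_{R^c})\big)\ne0 .
\]
If $R\neq\emptyset$, minimality gives $y_j\ne x^0_j$ for $j\in R$. The points $(\x^0_W,\y_{W^c})$, $W\subseteq R$, then form a cube $Q$ on which $\nu\circ\rho$ is nonzero at exactly one vertex. So $[\rho]_Q\notin k$. In all cases, therefore, $R\in\cE$.

Let $I$ be the set of indices minimizing $\nu(g_i(\x^0_R,\y_{R^c}))$. It does not contain both $1$ and $2$. It has at least two elements because the $g_i$ sum to zero.

Color $\y$ by $(R,I)$ and take a monochromatic subgrid of side $M'$. Replace its coordinates in $R$ by $\x_R^0$ to obtain $G''$. Fix $i_0\in I$ and let $g_i'$ be the residue of $g_i/g_{i_0}$ on $G''$. These residues are nonzero for $i\in I$ and zero for $i\notin I$. The conclusions follow because the residue map preserves sums and products and fixes $k$. If $|I|=2$, the ratio of the two residues is the constant $-1$, whose contrasts equal $1$.
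\end{proof}

Call a nowhere-zero continuous function a \emph{product} if it is a product of univariate functions. Let $\alpha$ be a product that is strictly monotone in each direction of $Q$. Then
\begin{equation}\label{noncon}
\lambda\mapsto[1+\lambda\alpha]_Q\ \text{ is a nonconstant rational function},
\end{equation}
because $|\alpha|$ attains its maximum over $Q$ at a single vertex, whose factor cannot cancel. If $Q$ is a square on which $1+\alpha$ has no zero, then also
\begin{equation}\label{square}
[1+\alpha]_Q\ne1,
\end{equation}
since $(1+ab)(1+a'b')-(1+ab')(1+a'b)=(a-a')(b-b')$.

\subsection*{S2\quad Proof of Theorem \ref{main}}

The next lemma allows signs, which will be needed in Section S3.

\begin{lemma}\label{mono}
Consider a box with coordinate set $S$ and an interaction structure $\cF$ that does not split $S$. Let $Z$ be a product that is strictly monotone in every coordinate, with $1+Z$ nowhere zero. Suppose that $1+Z=B+C$, where $B,C$ are continuous and nowhere zero and $\log|B|,\log|C|\in\cA_\cF$. Then $(B,C)=(1,Z)$ or $(B,C)=(Z,1)$.
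\end{lemma}

\begin{proof}
A monotone change of each coordinate preserves $\cA_\cF$. We may therefore assume that $Z=\pm e^\tau$, where $\tau=\sum_jx_j$.

Take a point $\x^0$ at which $z=Z(\x^0)$ is transcendental over $\mathbb Q$. We claim that $(B/C)(\x^0)$ is algebraic over $k=\mathbb Q(z)$. Choose a large grid containing $\x^0$ whose $j$th coordinates have the form $x_j^0+\log a$ with $a$ rational. On this grid, $Z$ is a positive rational multiple of $z$.

If the claim fails, apply Lemma \ref{reduce} to $(g_1,g_2,g_3)=(B,C,-1-Z)$, with $\cE=\cF$ and $M'=2$. We obtain $R\in\cF$ and a cube $Q$ with direction set $S\setminus R$. This set is outside $\cF$, since $\cF$ does not split $S$. Hence $[B]_Q=[C]_Q=1$, while $[1+Z]_Q\in k$. As $I$ is $\{1,3\}$ or $\{2,3\}$, the lemma gives $[1+Z]_Q=1$. But by (\ref{noncon}), $[1+Z]_Q$ is a nonconstant rational function of $z$ with rational coefficients. This contradicts the transcendence of $z$ and proves the claim.

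The continuous function $B/C$ therefore takes countably many values on the convex set $\{Z=z\}$, so it is constant there. Transcendental levels are dense, so by continuity $B/C$ is constant on every level set of $\tau$. Since $B+C=1+Z\neq0$, we can write $\log|B|=b_1(\tau)$ and $\log|C|=b_2(\tau)$ with continuous $b_1,b_2$.

Because $S\notin\cF$, all differences of $b_1$ and $b_2$ of order $|S|$ with small steps vanish. Their distributional derivatives of that order are then zero, so they are polynomials. The identity
\[
1\pm e^\tau=\pm e^{b_1(\tau)}\pm e^{b_2(\tau)}
\]
extends analytically to all real $\tau$. Group the terms whose exponents differ by a constant. Comparing growth as $\tau\to\infty$ shows that the identity holds within each group. The terms $1$ and $\pm e^\tau$ lie in different groups, so each equals one term on the right.
\end{proof}

\paragraph{Part (a).}
Let $(u^*,v^*)$ solve (\ref{equiv}). It suffices to show that $(u^*,v^*)$ equals $(u,v)$ or $(v,u)$ on each slice obtained by fixing the features outside $S$. Indeed, the two alternatives define disjoint closed sets of slices, and connectedness then leaves only one. We thus work on a single slice, with $\cF$ restricted to $S$.

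Choose intervals $I_j$ on which $w_j$ is strictly monotone. For $R\subseteq S$, let $O_R$ be the box in which $x_j$ is unrestricted for $j\in R$ and lies in $I_j$ otherwise. With $\beta=u^*-u$ and $\gamma=v^*-v$, equation (\ref{equiv}) reads
\begin{equation}\label{ext}
1+e^w=e^{w+\beta}+e^\gamma .
\end{equation}
By Lemma \ref{mono}, after exchanging $u^*$ and $v^*$ if necessary, $\beta=\gamma=0$ on $O_\emptyset$. We show by induction on $|R|$ that the same holds on every $O_R$.

Fix $\x_R'\in\prod_{j\in R}I_j$. For $(\x_R,\y)\in O_R$, form the mixed difference of $\beta(\cdot,\y)$ between $\x_R'$ and $\x_R$. By induction it equals $\pm\beta(\x_R,\y)$, and similarly for $\gamma$. If $R\notin\cF$, both therefore vanish.

Suppose $R\in\cF$. Then the mixed differences of $\beta(\x_R,\cdot)$ and $\gamma(\x_R,\cdot)$ vanish for all direction sets outside
\[
\cF_R=\{U\subseteq S\setminus R:\ U\cup R\in\cF\}.
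\]
The set $S\setminus R$ is not the union of a member of $\cF_R$ and a member of $\cF$. In particular, $|S\setminus R|\ge2$.

If $|S\setminus R|=2$, then $\cF_R=\{\emptyset\}$, so $\beta$ and $\gamma$ are constant in $\y$. Since $w$ is not, (\ref{ext}) forces $\beta=\gamma=0$.

If $|S\setminus R|\ge3$, then $\cF_R$ together with the singletons does not split $S\setminus R$. For each $\x_R$, Lemma \ref{mono} gives $(\beta,\gamma)=(0,0)$ or $(-w,w)$ as functions of $\y$. These alternatives define disjoint closed sets of $\x_R$, and the first holds at $\x_R'$. By connectedness it always holds.

Taking $R=S$ completes the proof.

\paragraph{Part (b).}
Combine part (a) with (\ref{rotate}). \qed

\subsection*{S3\quad Proof of Theorem \ref{pair}}

Call $f_1+\dots+f_l=0$ an \emph{irreducible identity} on a box if
\begin{itemize}
\item no nonempty proper subsum has a zero;
\item each $f_i$ is $C^1$ and $\log|f_i|$ is a sum of bivariate functions;
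\item for each coordinate, some ratio $f_i/f_j$ has a nowhere-zero partial derivative in that coordinate.
\end{itemize}
These properties persist if we shrink the box or \emph{freeze} coordinates, that is, fix their values.

\begin{proposition}\label{bound}
An irreducible identity has at most four coordinates if $l=3$, and at most eight if $l=4$.
\end{proposition}

\begin{proof}
A square contrast of a ratio $f_i/f_j$ depends only on the four coordinate values in the two directions of the square. By shrinking the box finitely many times, we arrange two things. First, each partial derivative of each ratio is identically zero or nowhere zero. Second, for each ratio and each pair of directions, the square contrast is either identically $1$, or is not identically $1$ on any sub-box. In the latter case we call the pair an \emph{edge} of the ratio. Both properties survive freezing. A ratio with no edge is a product.

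\medskip\noindent\emph{Step 1: a generic grid.}
For a grid $G$, let $k(G)$ be the field generated by all square contrasts of all ratios on $G$. For every $M$ there is a grid of side $M$ with the following property.
\begin{quote}
If $Q$ is a square along an edge of $f_i/f_j$, and $G'$ is obtained by deleting the four values that define $Q$, then $[f_i/f_j]_Q$ is transcendental over $k(G')$.
\end{quote}
To see this, note that the contrast is not constant on any open set of its four arguments. Otherwise, differencing in two of them would make it identically $1$ on a sub-box. The generators of $k(G')$ are continuous functions of the other grid values. Fix an integer polynomial in the contrast and these generators. The grids for which it is nonzero as a polynomial in its first argument, yet vanishes at the contrast, form a locally closed set with empty interior. There are countably many such sets, so Baire's theorem gives the required grid.

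Fix such a grid, large enough for the at most three applications of Lemma \ref{reduce} in Steps 2 and 4. A \emph{reduced identity} on a subgrid $G$, possibly with frozen coordinates, is a family of nowhere-zero functions $g_i$, $i\in I$, that sum to zero, take values in a field containing $k(G)$, and have the same square contrasts of ratios as the $f_i$. The original identity is an example. Contrasts of these ratios in three or more directions equal $1$.

Suppose a ratio in a reduced identity has an edge among the unfrozen coordinates. By genericity, one of its values is transcendental over some $k(G')$, where $G'$ omits four values of $G$. Lemma \ref{reduce} applies with $k=k(G')$ and $\cE$ the sets of size at most two. It freezes at most two coordinates and yields a reduced identity with fewer terms. Whenever only two terms remain, their square contrasts equal $1$. By genericity the corresponding real ratio then has no edge among the unfrozen coordinates.

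\medskip\noindent\emph{Step 2: three terms.}
Consider a reduced identity with three terms. By Step 1, after freezing at most two more coordinates, one real ratio, say $f_1/f_2$, is a product. Restrict the three-term reduced identity by freezing the same coordinates at any grid values.

If another of its ratios still has an edge, that ratio takes a value transcendental over a new $k(G')$. So does $g_1/g_2$, because the ratios in a three-term sum are fractional linear functions of each other over $\mathbb Q$. Apply Lemma \ref{reduce} to $g_1/g_2$, now with $\cE$ the sets of size at most one. After at most one further coordinate is frozen, a ratio other than $f_1/f_2$ is a product. Hence all three real ratios are products.

If $l=3$, we have frozen at most three coordinates. Now $\alpha=f_2/f_1$ and $1+\alpha$ are both products, and $\alpha$ is strictly monotone in every remaining coordinate. By (\ref{square}), at most one coordinate remains. This proves the bound for $l=3$.

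\medskip\noindent\emph{Step 3: a product ratio among four terms.}
Let $\alpha=f_2/f_1$ be a product in a four-term irreducible identity. We claim that \emph{if $\alpha$ depends on at least three coordinates, then it depends on all coordinates, and there are at most four.}

Write the identity as $1+\alpha=B+C$. Suppose $\alpha$ depends on $x_1,x_2,x_3$ but not on $x_4$, and freeze all other coordinates. Let $Q$ be a square in two of the first three directions. The contrasts $[B]_Q$ and $[C]_Q$ depend on neither $x_4$ nor the remaining one of $x_1,x_2,x_3$. By (\ref{noncon}), $[1+\alpha]_Q$ takes each value only finitely often as that remaining coordinate varies. Hence, for a dense open set of grids in $(x_1,x_2,x_3)$ of any given side,
\[
[1+\alpha]_Q\notin\{[B]_Q,[C]_Q\}\quad\text{for every square }Q.
\]
Fix a large grid of this kind. Let $k$ be generated by the values of $\alpha$ and the square contrasts of $B$ and $C$ on it. This countable field does not depend on $x_4$.

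For any $x_4$, the values of $B/C$ on the grid are algebraic over $k$. Otherwise Lemma \ref{reduce}, applied to $(B,C,-1-\alpha)$ with $\cE$ the sets of size at most one, would contradict the last display. By continuity these values are constant in $x_4$. Then no ratio varies with $x_4$ at the grid points, which contradicts irreducibility.

So $\alpha$ depends on all coordinates. If there were five or more, Lemma \ref{mono} would give a vanishing proper subsum. The claim follows.

\medskip\noindent\emph{Step 4: four terms.}
Suppose there are nine coordinates; any extra ones may be frozen. By Step 1, after freezing at most two, either some real ratio is a product or we have a three-term reduced identity.

In the first case at least seven coordinates remain. By Step 3, the product ratio depends on at most two of them. Freeze these and merge the two proportional terms. This gives a three-term irreducible identity with at least five coordinates, contrary to Step 2.

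In the second case apply Step 2. After at most four coordinates are frozen in total, $\alpha=f_2/f_1$, say, is a product. At least five coordinates remain, so by Step 3 it depends on at most two. After five are frozen in total, $\beta=f_3/f_1$ is also a product, and four coordinates remain.

Each of these four affects at least two of $\alpha,\beta,\beta/\alpha$. Hence $\beta$ or $\beta/\alpha$ depends on at least three of them, and by Step 3 on all four. Exchanging $f_1$ and $f_2$ if necessary, we may assume that $\beta$ does.

Label the coordinates so that $\alpha$ is a function of $(x_1,x_2)$, and write $\beta=\beta'(x_1,x_2)\beta''(x_3,x_4)$. For a square $Q$ in directions $3$ and $4$,
\[
[f_4/f_1]_Q=[1+\alpha+\beta]_Q=[1+\lambda\beta'']_Q,\qquad \lambda=\frac{\beta'}{1+\alpha}.
\]
The left side does not depend on $(x_1,x_2)$. By (\ref{noncon}) and continuity, $\lambda$ is constant. Thus $1+\alpha$ is a product that depends on both $x_1$ and $x_2$. This contradicts (\ref{square}).
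\end{proof}

\paragraph{Part (a).}
Let $(u^*,v^*)$ solve (\ref{equiv}), and take a point where $\nabla w$ has at least nine nonzero entries. If $u\notin\{u^*,v^*\}$ there, then $e^u+e^v-e^{u^*}-e^{v^*}=0$ is an irreducible identity on a small box in nine coordinates. Proposition \ref{bound} excludes this. Hence $|w^*|=|w|$ on a dense set, and so everywhere, where $w^*=u^*-v^*$.

The sign $w^*/w$ is locally constant on $\{w\ne0\}$. Near a zero of $w$, the set $\{w=0\}$ is a $C^1$ hypersurface with two sides. Different signs on the two sides would give $w^*=\pm|w|$, which is not $C^1$. The sign thus extends to a locally constant function on $\cX$, and $w^*=w$ or $w^*=-w$ throughout. Together with (\ref{equiv}), this proves identifiability.

\paragraph{Part (b).}
For $x_1<x_2<x_3<x_4$, the classical cross-ratio identity states that
\[
\lambda=\frac{(x_4-x_1)(x_3-x_2)}{(x_2-x_1)(x_4-x_3)}
\quad\text{satisfies}\quad
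1+\lambda=\frac{(x_3-x_1)(x_4-x_2)}{(x_2-x_1)(x_4-x_3)}.
\]
Both logarithms are sums of bivariate functions. All four partial derivatives of $\lambda$ are nonzero, as $\lambda$ is a nonconstant fractional linear function of each variable.

Let $\mu$ be the same function of $x_5,\dots,x_8$. Let $P_s$ be uniform on a small box around $(1,2,3,4,0,1,3,4)$, where $\lambda=3$ and $\mu=8$. With $1/\kappa=\int(1+\lambda+\mu)\,dP_s$, set
\[
(e^u,e^v)=\kappa(\lambda,\,1+\mu),\qquad (e^{u^*},e^{v^*})=\kappa(1+\lambda,\,\mu).
\]
These satisfy (\ref{equiv}), and $\nabla w$ has eight nonzero entries. The proportions $\pi$ and $\pi^*$ are close to $1/4$ and $1/3$, respectively. \qed

\subsection*{S4\quad Proof of Theorem \ref{rate}}

Write $\phi,\eta,A,w$ for the quantities at $\theta^o$, and let $\bar P=(1-c)P_s+cP_t$. The norm $\|\cdot\|_2$ refers to Lebesgue measure. By (C1) and (C2) it is equivalent to the norms of $L_2(P_s)$ and $L_2(P_t)$. Let $\mathcal H$ be the $L_2$ closure of the pairs of functions in $\cA_\cF$ that are continuous on the closed cube. From here on, $C$ denotes a constant that may change from line to line.

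\begin{lemma}\label{stable}
Under (C2) and (C3), $\|h\|_2\le C\|Ah\|_2$ for all $h\in\mathcal H$.
\end{lemma}

\begin{proof}
It suffices to treat continuous $h$. Fix $\x$ and $\x'$. For $j\in S$, let $E_j$ and $E_j'$ evaluate the $j$th variable at $x_j$ and $x_j'$, and let $\kappa_j=\exp\{w_j(x_j')-w_j(x_j)\}$. The variables outside $S$ are held at their values in $\x$. For $U\subseteq S$, put
\[
D_U=\prod_{j\in U}(E_j'-\kappa_jE_j)\prod_{j\in S\setminus U}(E_j-E_j').
\]
Then $\sum_UD_U=\prod_{j\in S}(1-\kappa_j)E_j$.

If $S\setminus U\notin\cF$, then $D_Uh_2=0$. Otherwise $U\notin\cF$, because $\cF$ does not split $S$. In that case $D_U(e^wh_1)=0$, since
\[
(E_j'-\kappa_jE_j)(e^{w_j}f)=e^{w_j(x_j')}(E_j'-E_j)f .
\]
We obtain the inversion formula
\[
h_2(\x)\prod_{j\in S}(1-\kappa_j)=\sum_{U:\,S\setminus U\in\cF}D_U(e^wh_1+h_2).
\]
Square it and integrate over $\x$ and $\x'$. The right side contributes at most $C\|e^wh_1+h_2\|_2^2$. The function $\prod_j\int(1-\kappa_j)^2dx_j'$ of $\x$ is continuous and, by (C3), positive on the closed cube. Hence $\|h_2\|_2\le C\|e^wh_1+h_2\|_2$, and the same bound follows for $h_1$. Finally, $Ah=(1-\phi)(e^wh_1+h_2)$, and $1-\phi$ is bounded away from zero.
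\end{proof}

Each function in $\cA_\cF$ is the sum of its orthogonal ANOVA components, which are indexed by $\cF$ and involve at most $d$ variables. Taking a component is a bounded operation in both the H\"older and the $L_2$ norm. The standard entropy and interpolation bounds for $d$-variate H\"older balls therefore apply. The uniform $\epsilon$-entropy of $\Theta$ is $O(\epsilon^{-d/s})$, and
\begin{equation}\label{interp}
\|\theta-\theta^o\|_\infty\le C\|\theta-\theta^o\|_2^{2s/(2s+d)},\qquad\theta\in\Theta.
\end{equation}

The expectation of $N^{-1}\{\ell_N(\theta^o)-\ell_N(\theta)\}$ is the $\bar P$-integral of the Kullback--Leibler divergence between Bernoulli laws with means $\eta$ and $\eta_\theta$. It is at least $C^{-1}\|\log r_\theta-\log r_{\theta^o}\|_2^2$. The summands of $\ell_N$ are bounded and Lipschitz in $\log r_\theta$.

Apply the bracketing maximal inequality to each sample (van der Vaart and Wellner, 1996, Lemma 3.4.2). Over $\|\log r_\theta-\log r_{\theta^o}\|_2\le\epsilon$, the expected modulus of the empirical process is at most $C(\epsilon^{1-d/(2s)}+N^{-1/2}\epsilon^{-d/s})$. Their Theorem 3.2.5 gives the rate at which this equals $\sqrt N\epsilon^2$:
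\begin{equation}\label{rrate}
\|\log r_{\wh\theta}-\log r_{\theta^o}\|_2=O_p\big(N^{-s/(2s+d)}\big).
\end{equation}

The set $\Theta$ is compact in the uniform norm. By (\ref{rrate}) and Theorem \ref{main}, the uniform distance from $\wh\theta$ to $\{(u^o,v^o),(v^o,u^o)\}$ tends to zero in probability. Since $\pi^o<1/2$, our labeling selects the first point with probability tending to one. So $\delta=\wh\theta-\theta^o$ satisfies $\|\delta\|_\infty=o_p(1)$.

Pointwise, $\log r_{\wh\theta}-\log r_{\theta^o}=A\delta+O(|\delta|^2)$. Lemma \ref{stable} gives
\[
\|\delta\|_2\le C\|\log r_{\wh\theta}-\log r_{\theta^o}\|_2+C\|\delta\|_\infty\|\delta\|_2 .
\]
The last term can be absorbed into the left side. The theorem follows from (\ref{rrate}), because $\phi_\theta$ is Lipschitz in $\theta$. \qed

\subsection*{S5\quad Proof of Theorem \ref{normal}}

On $\mathcal H$, define
\[
H(h,g)=\int\eta(1-\eta)\,Ah\,Ag\,d\bar P,\qquad L(g)=\int\phi(1-\phi)(g_1-g_2)\,dP_t .
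\]
By Lemma \ref{stable}, $H$ is an inner product equivalent to that of $L_2$. Hence there is $h^o\in\mathcal H$ with $H(h^o,\cdot)=L$.

Consider the estimates from one half of the data, and let $\delta=\wh\theta-\theta^o$. As $s>d$, Theorem \ref{rate} and (\ref{interp}) give
\[
\|\delta\|_2=O_p(N^{-1/3}),\qquad\|\delta\|_\infty=O_p(N^{-2/9}).
\]

\emph{The representer.} The space $V\subset\mathcal H$ has dimension $J\asymp q^d\asymp\sqrt N$. Applying the equivalence of norms for polynomials on each cell of each ANOVA component gives $\|g\|_\infty\le C\sqrt J\|g\|_2$ on $V$.

In an orthonormal basis of $V$, the empirical versions of $H$ and of the $L_2(\bar P)$ inner product are thus averages of independent positive semidefinite matrices. These have norm at most $CJ$ and means of norm at most $C$. By the matrix Bernstein inequality (Tropp, 2012), the averages have operator-norm error $O_p(\sqrt{J\log J/N})$. By Chebyshev's inequality, the empirical version of $L$ has error $O_p(\sqrt{J/N})$. Replacing $\theta^o$ by $\wh\theta$ in these empirical forms adds $O_p(\|\delta\|_\infty)$.

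It follows that (\ref{riesz}) has a unique minimizer with probability tending to one, and that $\|\wh h\|_2=O_p(1)$. Its first-order condition gives
\begin{equation}\label{galerkin}
\sup_{g\in V,\ \|g\|_2\le1}|H(\wh h-h^o,g)|=O_p(N^{-2/9}).
\end{equation}
So $\wh h$ is within $o_p(1)$ of the $H$-projection of $h^o$ on $V$. As $q\to\infty$, the spaces $V$ approximate every element of $\mathcal H$. Therefore $\|\wh h-h^o\|_2=o_p(1)$.

\emph{The bias.} Given this half of the data, the average of $\Psi(\wh\theta,\wh h)$ over the other half has mean
\[
\int\phi_{\wh\theta}\,dP_t+\int(\eta-\eta_{\wh\theta})A_{\wh\theta}\wh h\,d\bar P
=\pi^o+H(h^o-\wh h,\delta)+O\big\{(1+\|\wh h\|_2)\|\delta\|_2\|\delta\|_\infty\big\},
\]
by Taylor expansion. The last term is $O_p(N^{-5/9})$.

Since $\delta$ has bounded H\"older norm, some $\delta_V\in V$ satisfies $\|\delta-\delta_V\|_\infty\le Cq^{-s}=o(N^{-1/2})$. Applying (\ref{galerkin}) to $\delta_V$ gives
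\[
H(h^o-\wh h,\delta)=O_p(N^{-5/9})+O_p(q^{-s})=o_p(N^{-1/2}).
\]

\emph{The limit.} Let $\Psi^o=\Psi(\theta^o,h^o)$. The difference $\Psi(\wh\theta,\wh h)-\Psi^o$ tends to zero in probability in $L_2$ under both sampling laws. Applying Chebyshev's inequality conditionally on each training half yields
\[
\wh\pi=\frac1N\sum_{i=1}^N\Psi^o(T_i,\x_i)+o_p(N^{-1/2}).
\]
The average on the right has mean $\pi^o$. The central limit theorem for the two samples gives asymptotic normality with
\[
\sigma^2=(1-c)\operatorname{Var}_{P_s}\{\Psi^o(0,\mathbf X)\}+c\operatorname{Var}_{P_t}\{\Psi^o(1,\mathbf X)\}<\infty .
\]
The same $L_2$ convergence and the law of large numbers give $\wh\sigma^2\to\sigma^2$ in probability.

Finally, suppose $\sigma^2=0$. Then $\eta Ah^o$ equals a constant $a$, and
\[
0=L(1,1)=H\big(h^o,(1,1)\big)=a\int(1-\eta)\,d\bar P .
\]
Thus $Ah^o=0$ and $L\equiv0$, which contradicts $L(1,0)>0$. \qed

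\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37:3099--3132.

Anandkumar, A., Hsu, D., Huang, F., and Kakade, S. M. (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

Brownawell, W. D. and Masser, D. W. (1986). Vanishing sums in function fields. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 100:427--434.

Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. \emph{Theoretical Computer Science}, 288:21--43.

Chernozhukov, V., Newey, W. K., and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica}, 90:967--1027.

Engler, A. J. and Prestel, A. (2005). \emph{Valued Fields}. Springer.

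Graham, R. L., Rothschild, B. L., and Spencer, J. H. (1990). \emph{Ramsey Theory}, 2nd edition. Wiley.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Annals of Statistics}, 31:201--224.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18:95--138.

Lancaster, T. and Imbens, G. (1996). Case-control studies with contaminated controls. \emph{Journal of Econometrics}, 71:145--160.

Li, C., Xu, W., and Sang, P. (2027). Identifiable learning from positive and unlabeled data via a block additive density ratio model. arXiv:2612.47769.

Liu, S., Yeh, C.-K., Zhang, X., Tian, Q., and Li, P. (2025). Positive and unlabeled data: model, estimation, inference, and classification. \emph{Journal of the American Statistical Association}, doi:10.1080/01621459.2025.2474266. arXiv:2407.09735.

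Sang, P., Sun, Y., Tian, Q., Zeng, D., and Li, P. (2026). Modeling positive and unlabeled data with a generalized additive density ratio model. arXiv:2508.12446.

Saxena, N. and Seshadhri, C. (2013). From Sylvester--Gallai configurations to rank bounds: improved blackbox identity test for depth-3 circuits. \emph{Journal of the ACM}, 60(5).

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Annals of Statistics}, 22:118--171.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Ward, G., Hastie, T., Barry, S., Elith, J., and Leathwick, J. R. (2009). Presence-only data and the EM algorithm. \emph{Biometrics}, 65:554--563.

\endgroup
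\end{document}
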